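# Exact Undersampling Rates for Box Constrained Total Variation Recovery of Cartoon Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) minimization recovers a piecewise constant image from Gaussian measurements once their number passes the statistical dimension of a descent cone. For images with curved edges, this number has been accessible only through simulation and through upper bounds with logarithmic factors. We determine it. For a cartoon image sampled on $N^d$ pixels, $d\ge2$, we show that: a) the phase transition lies at $N^{d-1}(\int_\Gamma\psi(\nu)\,dS+o(1))$, where $\Gamma$ is the edge set, $\nu$ is its normal and $\psi$ is a bounded density given by a max–min formula, b) nonnegativity and box constraints leave this rate unchanged and c) with wider finite difference stencils a planar oval is recovered from order $N^{6/7}$ measurements, far fewer than it has edge pixels, and no choice of stencil and weights improves this order.

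## 1. Introduction

Test objects in tomography are typically *cartoons*: a few homogeneous regions, separated by piecewise smooth edges, with gray values in a known interval. We ask how many linear measurements TV minimization needs to reconstruct such an image exactly.

Images are vectors indexed by $V=\{1,\dots,N\}^d$, $d\ge 2$. The matrix $A$ has $m$ rows and independent standard normal entries. To recover $\bar x\in[l,u]^V$ we solve
$$\min_x f(x)\quad\text{subject to}\quad Ax=A\bar x,\qquad f=\mathrm{TV}_w+\iota_{[l,u]^V},\tag{1.1}$$
where $-\infty\le l<u\le\infty$ and $\iota$ is the convex indicator function. A *stencil* is a finite set $\mathcal E\subset\mathbb Z^d\setminus\{0\}$ containing no pair $\pm e$, with weights $w_e=w_{-e}>0$. It defines
$$\mathrm{TV}_w(x)=\sum_{e\in\mathcal E}w_e\sum_{v,\,v+e\in V}|x_{v+e}-x_v| .\tag{1.2}$$
The *standard stencil* consists of the coordinate vectors with unit weights. With $[l,u]=\mathbb R$, $\mathbb R_+$ and $[0,1]$ it gives the anisotropic TV objectives called $f_4$, $f_5$ and $f_6$ by Kuske and Petra [KP18].

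Let $\mathcal D$ be the descent cone of $f$ at $\bar x$. The probability that $\bar x$ is the unique solution of (1.1) rises from nearly zero to nearly one as $m$ crosses the statistical dimension $\delta(\mathcal D)$, see (A.1). Kuske and Petra point out that no precise estimate of this rate is available for TV. They simulate the upper bound $\inf_{\tau\ge0}J(\tau)$, where
$$J(\tau)=\mathbb E\operatorname{dist}^2(g,\tau\partial f(\bar x)),\qquad g\sim\mathcal N(0,I),$$
and conjecture that it remains accurate in the presence of constraints.

### 1.1. Contribution, Related Work, Organization

***Approximate Certificates.*** In Sect. 2 we bound the contribution of a set of pixels to $J$, for an arbitrary image and stencil. We combine two familiar ideas. Descent directions of one-dimensional TV are nearly monotone next to a jump, compare [GLCS20]. In two dimensions TV controls dyadic averages, as in [NW13, CX15].

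***Exact Rate.*** In Sect. 3 we prove that $\delta(\mathcal D)$ and $\inf J$ both equal
$$N^{d-1}\Big(\int_\Gamma\psi(\nu)\,dS+o(1)\Big)$$
for every cartoon (Thm. 3.3). The density $\psi$ does not depend on the gray values, the weights or the box. This confirms the conjecture of [KP18] to leading order for cartoons with $\int_\Gamma\psi>0$.

The one-dimensional problem is treated in [DJM13, ZXCL15, GMS20]. For $d\ge2$, the bounds known to us that cover curved edges are of the order of the gradient sparsity times a power of $\log N$ [NW13, CX15]. See [HR16, Zha26] for denoising, and [JS15] for empirical phase diagrams. The closest work is that of Chatterjee and Goswami [CG21], who obtain the order $\sqrt N$, up to logarithms, for planar images made of a few axis-parallel rectangles. These are images for which our integral vanishes. Our density comes from isotonic regression on a slanted half-lattice. Isotonic cones on full grids are studied in [HWCS19].

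***Optimal Stencils.*** Wide stencils are commonly used to reduce grid bias [BK03]. In Sect. 4 we show that they also change the order of the undersampling rate. For a planar oval, a stencil of radius $r\le N^{1/7}$ needs order $N/r$ measurements, and every regularizer of the form (1.2) needs at least order $N^{6/7}$ (Thm. 4.2). The proof borrows the Farey dissection of a convex curve from lattice point theory [Hux96].

The external results that we use are stated in the Appendix.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean norm of images, $|\cdot|$ for that of lattice vectors, and $a_+=\max(a,0)$. For $U\subset V$, the vector $g_U$ equals $g$ on $U$ and zero elsewhere, and $g(U)=\sum_{v\in U}g_v$. For a closed convex cone $\mathcal C$,
$$\delta(\mathcal C)=\mathbb E\|\operatorname{proj}_{\mathcal C}g\|^2,\qquad \|\operatorname{proj}_{\mathcal C}g\|=\max\{\langle g,h\rangle:h\in\mathcal C,\ \|h\|\le1\}.$$
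Since $f$ is polyhedral, $\mathcal D$ consists of the directions $h$ that are feasible for the box and have directional derivative $\mathrm{TV}_w'(\bar x;h)\le0$.

We put $\Lambda_R=[-R,R]^d\cap\mathbb Z^d$. The set $\mathcal N_R$ consists of the pixels $v$ for which $\bar x$ is not constant on $(v+\Lambda_R)\cap V$. Area and $dS$ refer to $(d-1)$-dimensional Hausdorff measure. The constants $c,C>0$ may change from line to line and never depend on $N$.

## 2. Individual Images and Approximate Dual Certificates

In this section $\bar x$ is arbitrary. We measure the contribution of $U\subset V$ by
$$F(U)=\inf_{\tau\ge0}\big(\mathbb E\operatorname{dist}^2(g_U,\tau\,\partial\mathrm{TV}_w(\bar x))\big)^{1/2}.$$
By Jensen's inequality, $F$ increases with $U$. Convexity of the subdifferential and the choice $\tau=0$ then give
$$F(U\cup U')\le F(U)+F(U'),\qquad F(U)\le|U|^{1/2}.\tag{2.1}$$
Moreover $\partial \mathrm{TV}_w(\bar x)\subset\partial f(\bar x)$, and the latter set lies in the polar cone of $\mathcal D$. Hence, for every box,
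$$\delta(\mathcal D)\le\inf_\tau J(\tau)\le F(V)^2.\tag{2.2}$$

### 2.1. The Directional Derivative Along Lines

An *$e$-line* is a nonempty set $V\cap(v+\mathbb Ze)$. An *$e$-jump* is a pair $v,v+e\in V$ with $\bar x_v\ne\bar x_{v+e}$. The jumps cut the $e$-lines into *$e$-runs*, on which $\bar x$ is constant.

Let $I=(v_1,\dots,v_p)$ be an $e$-run and write $h_i=h_{v_i}$. Let $\varepsilon^-$ be the sign of $\bar x_{v_1}-\bar x_{v_1-e}$ and $\varepsilon^+$ the sign of $\bar x_{v_p}-\bar x_{v_p+e}$. The sign is zero if the neighbor lies outside $V$. With
$$T_I(h)=\sum_{i<p}|h_{i+1}-h_i|+\varepsilon^-h_1+\varepsilon^+h_p$$
we have $\mathrm{TV}_w'(\bar x;h)=\sum_ew_e\sum_IT_I(h)$. The triangle inequality gives, for $1\le i\le j\le p$,
$$T_I(h)\ge\sum_{i\le i'<j}|h_{i'+1}-h_{i'}|+\varepsilon^-h_i+\varepsilon^+h_j.\tag{2.3}$$
Define
$$T_e(h)=\sum_{e\text{-runs }I}T_I(h)_+,\qquad \sigma_e^2={\sum_{e\text{-runs }I}}^{\!\!\prime}\ \frac1{|I|},\qquad \Sigma=2\sum_{e\in\mathcal E}w_e\sigma_e,$$
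where the prime omits runs that are entire lines. Note that $T_{-e}=T_e$.

**Lemma 2.1.** *Let $\tau\ge0$ be a constant and $\xi\ge0$ a random variable such that $\langle g_U,h\rangle\le\tau\sum_ew_eT_e(h)+\xi\|h\|$ for all $h$. Then $F(U)\le\tau\Sigma+(\mathbb E\xi^2)^{1/2}$.*

*Proof.* Averaging (2.3) over $i=j$ gives $T_I(h)\ge-2\|h_I\|/\sqrt{|I|}$, while $T_I\ge0$ for an entire line. By Cauchy–Schwarz, $\sum_ew_eT_e(h)\le\mathrm{TV}'_w(\bar x;h)+\Sigma\|h\|$. Therefore
$$\operatorname{dist}(g_U,\tau\partial\mathrm{TV}_w(\bar x))=\max_{\|h\|\le1}\big[\langle g_U,h\rangle-\tau\mathrm{TV}_w'(\bar x;h)\big]\le\tau\Sigma+\xi.\qquad\square$$

**Lemma 2.2.** *Let $\chi:\mathbb Z^d\to[0,1]$ vanish at $v$ whenever $(v,v+e)$ is a jump. Then*
$$\sum_{v,\,v+e\in V}\chi(v)|h_{v+e}-h_v|\le T_e(h)+\sum_{v\in V}|\chi(v)-\chi(v-e)|\,|h_v|.$$

*Proof.* By integrating over the level sets of $\chi$, we may assume that $\chi$ takes only the values $0$ and $1$. Consider a run containing a pair $(v,v+e)$ with $\chi(v)=1$. Let $(v_i,v_{i+1})$ be the first such pair and $(v_{j-1},v_j)$ the last. By (2.3), the run contributes at most $T_I(h)+|\varepsilon^-h_i|+|\varepsilon^+h_j|$ to the left side. If $\varepsilon^-\neq0$, then $\chi(v_i-e)=0$. If $\varepsilon^+\ne0$, then $\chi(v_j)=0$. So both extra terms occur on the right side. $\square$

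### 2.2. Spreading the Noise

Let $e,e'\in\pm\mathcal E$ be linearly independent, and let $k\ge k'\ge1$ be powers of two with $k\ge2$. Put $\lambda_k=2(\log_2k)^{3/2}$ and
$$\Pi=\{ie+i'e':0\le i<k,\ 0\le i'<k'\},\qquad \Pi^*=\{ie+i'e':|i|\le2k-2,\ |i'|\le2k'-2\},$$
with integers $i,i'$. For $k'=1$ these sets do not depend on $e'$.

**Lemma 2.3.** *Suppose that for each $v\in U$ we have $v+\Pi\subset V$, and $\bar x$ is constant on $(v+\Pi^*)\cap V$. Then there is a random vector $Y\ge0$, supported in $(U+\Pi^*)\cap V$, such that $\mathbb EY_v^2\le C\lambda_k^2/(kk')$ and, for all $h$,*
$$\langle g_U,h\rangle\le\lambda_k\sqrt{k/k'}\;T_e(h)+\lambda_k\sqrt{k'/k}\;T_{e'}(h)+\sum_vY_v|h_v|.\tag{2.4}$$
*The constant $C$ is absolute.*

*Proof.* Let $\mu_{p,p'}$ be the uniform probability on $\{ie+i'e':0\le i<p,\ 0\le i'<p'\}$. Telescoping along $e$ gives
$$\sum_z(\mu_{2p,p'}-\mu_{p,p'})(z)\,h_z=\sum_z\vartheta(z)(h_{z+e}-h_z).$$
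Here $0\le\vartheta\le1/(2p')$, and $\vartheta$ has fewer than $2pp'$ nonzero entries. Thus $\|\vartheta\|\le\sqrt{p/p'}$. Doubling $p'$ similarly produces $e'$-differences with coefficients of norm at most $\sqrt{p'/p}$.

Pass from $(1,1)$ to $(k,k')$ by doubling $p$ until $p=k/k'$, and then doubling $p$ and $p'$ alternately. Add the resulting identities, translate them to $v$, multiply by $g_v$ and sum over $v\in U$. This yields
$$\langle g_U,h\rangle=\langle\mu_{k,k'}*g_U,h\rangle-\sum_zG_z(h_{z+e}-h_z)-\sum_zG'_z(h_{z+e'}-h_z).\tag{2.5}$$
The entries of $\mu_{k,k'}*g_U$ have variance at most $1/(kk')$, and we put their absolute values into $Y$. The variables $G_z$ and $G'_z$ are centered Gaussian, with standard deviations at most $\sqrt{k/k'}\log_2k$ and $\sqrt{k'/k}\log_2k$, respectively.

The field $G$ vanishes outside the set $W$ of those $z$ with $z,z+e\in v+\Pi$ for some $v\in U$. Put
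$$\beta=\lambda_k\sqrt{k/k'},\qquad O_z=(|G_z|-\beta)_+,\qquad\chi(z)=\max_{z+ie\in W}(1-|i|/k)_+,$$
with $\max\emptyset=0$. Then $|G|\le\beta\chi+O$. If $\chi(z)>0$, then $z$ and $z+e$ lie in one set $v+\Pi^*$. So Lem. 2.2 applies, and bounds the middle term of (2.5) by
$$\beta T_e(h)+\sum_v\big(\beta|\chi(v)-\chi(v-e)|+O_v+O_{v-e}\big)|h_v|.$$
The increments of $\chi$ are at most $1/k$. A standard normal variable $\gamma$ satisfies $\mathbb E(|\gamma|-a)_+^2\le e^{-a^2/2}$, so $\mathbb EO_z^2\le\beta^2/k^2$. Since $\beta^2/k^2=\lambda_k^2/(kk')$, the bracket may be put into $Y$.

The last term of (2.5) is absent if $k'=1$. Otherwise it is treated in the same way, with $\beta'=\lambda_k\sqrt{k'/k}$ and a cutoff of slope $1/k'$ along $e'$. $\square$

**Corollary 2.4.** *Suppose that $\pm\mathcal E$ contains the first two coordinate vectors, with weights at least $w_0$, and that*
$$|\mathcal N_R|\le C_0RN^{d-1}\quad\text{for all }R\ge1.\tag{2.6}$$
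*Then for $4\le R\le N$, with $C$ depending only on $C_0$,*
$$F(V\setminus\mathcal N_R)\le C\,\frac{\Sigma}{w_0}\log^{5/2}N+C\Big(N^{d-1}\frac{\log^3R}{R}\Big)^{1/2}.$$

*Proof.* Assign to $v\notin\mathcal N_R$ the largest power of two $k\le N/2$ with $v\notin\mathcal N_{2k}$. Then $k>R/4$. Let $U_k$ be the set of pixels with value $k$. Take $k'=k$, and let $e,e'$ be the first two coordinate vectors up to sign. We split $U_k$ into four parts and choose the signs on each part so that $v+\Pi\subset V$.

Either $k>N/4$, or $(U_k+\Pi^*)\cap V\subset\mathcal N_{6k}$. In both cases this set has at most $CkN^{d-1}$ pixels. Lemmas 2.1 and 2.3 give $F(U_k)\le C\lambda_k(\Sigma/w_0+\sqrt{N^{d-1}/k})$. Now sum over $k$. $\square$

## 3. Probabilistic Uniqueness for Cartoon Images

Throughout this section, the stencil and the weights are fixed, and $\mathcal E$ contains the coordinate vectors. The image is $\bar x_v=X(v/N)$ for a fixed function $X:[0,1]^d\to\mathbb R$ with values in $[l,u]$. Constants may depend on these data.

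### 3.1. Cartoons and Their Local Patterns

**Definition 3.1.** (Cartoon) The function $X$ is a *cartoon* if it is locally constant outside a compact set $\Gamma$ and the following conditions hold.

- **(C1)** $\Gamma$ lies in a Lipschitz image of $[0,1]^{d-1}$. Outside a compact set $\Gamma_0$ of zero area, every point of $\Gamma$ has a neighborhood in $(0,1)^d$ in which $\Gamma$ is a $C^1$ graph. There $X$ takes one value on one side, and a different value on the other side together with $\Gamma$.
- **(C2)** For each $a\in\mathbb Z^d$, the sign of $\langle a,\nu\rangle$ (positive, zero or negative) is constant near almost every point of $\Gamma$. Here $\nu$ is a locally continuous unit normal.
- **(C3)** $\sigma_e^2=o(N^{d-1}/\log^5N)$ for each $e\in\mathcal E$.

Condition (C1) implies (2.6). Condition (C3) says that short runs are rare. The next result covers images built from polytopes, ellipsoids and splines, such as the Shepp–Logan phantom.

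**Proposition 3.1.** *Let $X$ take finitely many values. Suppose that each level set is subanalytic, for example semialgebraic, and lies in the closure of its interior. Then $X$ is a cartoon.*

*Proof.* We use the standard facts (A.5). Let $\Gamma$ be the set where $X$ is not locally constant. It is compact and subanalytic, of dimension at most $d-1$. Stratify the cube compatibly with its faces and the level sets, and let $\Gamma_0$ be the part of $\Gamma$ in strata of dimension at most $d-2$. By hypothesis, the value on a $(d-1)$-dimensional stratum equals the value on one of its sides. This gives (C1). An analytic function on a connected manifold vanishes either identically or on a closed null set, which gives (C2).

Fix $e$. On a line $y+\mathbb Re$, $y\in e^\perp$, the function $X$ is a step function with a bounded number of breakpoints, counting the ends of the line in the cube. Let $\gamma(y)$ be the least distance between two breakpoints. There is a compact subanalytic set $Y_0\subset e^\perp$ of dimension at most $d-2$, containing the boundary of the projected cube, with the following properties. Off $Y_0$, the function $\gamma$ is positive and continuous, and the lines miss $\Gamma_0$ and cross $\Gamma$ transversally. The Łojasiewicz inequality gives $\gamma(y)\ge c\operatorname{dist}(y,Y_0)^\kappa$ for some $\kappa\ge1$.

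Put $\epsilon=N^{-1/(\kappa+1)}$. After scaling by $1/N$, there are $O(\epsilon N^{d-1})$ $e$-lines within $\epsilon$ of $Y_0$, each with boundedly many runs. On the remaining $O(N^{d-1})$ lines, every run has at least $cN\epsilon^\kappa=c/\epsilon$ pixels. Hence $\sigma_e^2=O(\epsilon N^{d-1})$, and (C3) follows. $\square$

For a unit vector $\nu$ and $t\in\mathbb R$, consider the *half-lattice*
$$H(\nu,t)=\{z\in\mathbb Z^d:\langle z,\nu\rangle<t\}.$$
Fix an integer $M$. We call $v\in\mathcal N_M$ *flat* if $v+\Lambda_M\subset V$, the image takes exactly two values on $v+\Lambda_M$, and the *pattern*
$$\pi(v)=\{z\in\Lambda_M:\bar x_{v+z}=\bar x_v\}$$
is the intersection of $\Lambda_M$ with a half-lattice.

**Lemma 3.2.** *For a cartoon, all but $o(N^{d-1})$ pixels of $\mathcal N_M$ are flat. If $\Phi$ is a function on the subsets of $\Lambda_M$ with $\Phi(\Lambda_M)=0$, then*
$$\lim_{N\to\infty}N^{1-d}\sum_{v\text{ flat}}\Phi(\pi(v))=\int_\Gamma\int_0^\infty\sum_\pm\Phi\big(H(\pm\nu,t)\cap\Lambda_M\big)\,dt\,dS.$$

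*Proof.* Call a point of $\Gamma\setminus\Gamma_0$ regular if the signs of $\langle a,\nu\rangle$, $a\in\Lambda_{2M}$, are constant near it. The other points of $\Gamma$ form a compact null set. By (A.3), the pixels $v\in\mathcal N_M$ with $v/N$ in a small neighborhood of this set are at most an arbitrarily small multiple of $N^{d-1}$ in number. By a partition of unity, it remains to count pixels with a continuous weight $\zeta(v/N)$ supported near a regular point.

In suitable orthogonal coordinates, $\Gamma$ is there the zero set of $\phi(y)=y_d-\phi_0(y_1,\dots,y_{d-1})$, and $X$ is a threshold function of $\phi$. Orient $\nu$ along $\nabla\phi$. Enumerate $\Lambda_M$ as $z_1,z_2,\dots$ with $\langle z_i,\nu\rangle$ nondecreasing. By regularity, the numbers $\phi((v+z_i)/N)$ are in the same order and have the same ties. Thus, for $v\in\mathcal N_M$, the sequence $\bar x_{v+z_i}$ changes its value exactly once, and not within a tie. In particular $v$ is flat.

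The change occurs between $z_j$ and $z_{j+1}$ exactly if $v+z_j$ and $v+z_{j+1}$ carry different values. Put $a=z_{j+1}-z_j$ and suppose $\langle a,\nu\rangle>0$. Each progression $z+\mathbb Za$ crossing the rescaled graph contributes one such $v$. These progressions have density $|a|$ per unit area of $a^\perp$. The weighted count is therefore a Riemann sum, equal to
$$N^{d-1}\Big(\int_\Gamma\zeta\,\langle a,\nu\rangle\,dS+o(1)\Big).$$
Finally, $\langle a,\nu\rangle$ is the length of the interval of those $t\in\mathbb R$ for which $H(\nu,t)$ separates $z_j$ from $z_{j+1}$. For interior points $t$ of this interval, the pattern is $H(\nu,t)\cap\Lambda_M$ if $t>0$, and $H(-\nu,-t)\cap\Lambda_M$ if $t<0$. Summing over $j$ proves the formula. $\square$

### 3.2. The Edge Density

A digitized slanted edge is a staircase, and its corners can be filled in without changing TV. The next definition describes all such changes.

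**Definition 3.2.** (Cap) A finite set $K\subset H=H(\nu,t)$ is a *cap* if
$$z\in K,\quad e\in\pm\mathcal E,\quad\langle e,\nu\rangle\ge0,\quad z+e\in H\qquad\Longrightarrow\qquad z+e\in K.$$

Unions and intersections of caps are caps. If $\nu$ is orthogonal to a stencil vector, only the empty set is a cap.

Equivalently, a finite $K\subset H$ is a cap if for every $z\in K$ and $e\in\mathcal E$, one of the two sequences $z\pm ie$, $i=1,2,\dots$, leaves $H$ at the moment it first leaves $K$. So being a cap depends only on the set $H$ within one stencil step of $K$.

**Definition 3.3.** (Edge density) Let $(g_z)_{z\in\mathbb Z^d}$ be independent standard normal variables. For $t>0$ put
$$Z(\nu,t)=\sup_{K\ni0}\ \min_{K'\subset K\setminus\{0\}}\frac{g(K\setminus K')_+}{|K\setminus K'|},\qquad\psi(\nu)=2\int_0^\infty\mathbb E\,Z(\nu,t)^2\,dt.\tag{3.1}$$
Here $K$ and $K'$ range over the caps of $H(\nu,t)$, and an empty supremum is zero.

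By symmetry $\psi(-\nu)=\psi(\nu)$. Restricting the supremum to $K\subset\Lambda_q$ defines $Z_q$ and $\psi_q$, and $\psi_q\uparrow\psi$ by monotone convergence. For $M$ large compared with $q$, the number $\mathbb EZ_q(\nu,t)^2$ is a function $\Psi_q$ of $H(\nu,t)\cap\Lambda_M$, and $\Psi_q(\Lambda_M)=0$. Lemma 3.2 gives
$$N^{1-d}\sum_{v\text{ flat}}\Psi_q(\pi(v))\longrightarrow\int_\Gamma\psi_q(\nu)\,dS.\tag{3.2}$$

For a cap $P$, let $\mathcal M(P)\subset\mathbb R^P$ be the cone generated by the indicator vectors of the caps in $P$. It is described by the inequalities
$$h_z\ge0,\qquad h_z\le h_{z+e}\quad(z,z+e\in P,\ e\in\pm\mathcal E,\ \langle e,\nu\rangle>0).\tag{3.3}$$
By the max–min formula (A.2), with $K,K'$ again denoting caps,
$$\delta(\mathcal M(P))=\sum_{z\in P}\mathbb E\Big(\max_{z\in K\subset P}\ \min_{K'\subset K\setminus\{z\}}\frac{g(K\setminus K')_+}{|K\setminus K'|}\Big)^2.\tag{3.4}$$

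### 3.3. The Phase Transition

**Theorem 3.3 (Undersampling Rate).** *For every cartoon and every box containing its values,*
$$\lim_{N\to\infty}\frac{\delta(\mathcal D)}{N^{d-1}}=\lim_{N\to\infty}\frac{\inf_\tau J(\tau)}{N^{d-1}}=\int_\Gamma\psi(\nu)\,dS<\infty.$$

*Proof.* We use integers $q\ll L\ll M$, which stay fixed while $N\to\infty$.

*Step 1: a subcone of $\mathcal D$.* Tile $\mathbb Z^d$ by cubes of side $L$. If a tile $Q$ contains a flat pixel, then within distance $M-L$ of $Q$ the image takes two values, on two complementary half-lattices. For each of the two sides, let $P$ be the union of its caps contained in $Q$. Put $\eta_P=1$ for the side with the smaller value and $\eta_P=-1$ for the other. The sets $P$ obtained from all such tiles are disjoint. Let $\mathcal P$ be their union, and let
$$\mathcal C=\prod_P\eta_P\,\mathcal M(P),$$
extended by zero outside $\mathcal P$.

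Let $K\subset P$ be a cap. A run that meets $K$ does so in a proper segment, at the end adjacent to the jump to the other side. Hence $T_I(\eta_P\mathbf 1_K)=1-1=0$ for these runs, and $T_I(\eta_P\mathbf 1_K)=0$ trivially for the others. The direction $\eta_P\mathbf 1_K$ moves gray values towards the value on the other side, so it is feasible for the box. By sublinearity of $T_I$,
$$\mathcal C\subset\mathcal D,\qquad T_e(h)=0\quad\text{for all }h\in\mathcal C,\ e\in\mathcal E.\tag{3.5}$$

*Step 2: the lower bound.* Call $v$ *central* if $v+\Lambda_q$ lies in one tile. By (3.4), a flat central pixel contributes at least $\Psi_q(\pi(v))$ to $\delta(\mathcal C)$. Each pixel is central for a fraction at least $1-2dq/L$ of the translates of the tiling. For a suitable translate, (3.2) therefore gives
$$\delta(\mathcal D)\ge\delta(\mathcal C)\ge N^{d-1}\Big((1-2dq/L)\int_\Gamma\psi_q\,dS-o(1)\Big).\tag{3.6}$$
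Letting $L\to\infty$ and then $q\to\infty$ proves $\liminf N^{1-d}\delta(\mathcal D)\ge\int_\Gamma\psi\,dS$. The integral is finite, because (2.1), (C3) and Cor. 2.4 with $R=4$ give $F(V)^2=O(N^{d-1})$.

For later use, note that a flat pixel contributes at most $\Psi_L(\pi(v))$ to $\delta(\mathcal C)$. The other $o(N^{d-1})$ pixels of $\mathcal P$ contribute at most $L^d$ each. So for every translate of the tiling,
$$\delta(\mathcal C)\le N^{d-1}\Big(\int_\Gamma\psi\,dS+o(1)\Big).\tag{3.7}$$

*Step 3: the contribution of $\mathcal P$.* Let $h$ be arbitrary and $h'=\operatorname{proj}_{\mathcal C}h$. We claim that
$$\|h_{\mathcal P}-h'\|_1\le C_L\Big(\sum_eT_e(h)+\sqrt{N^{d-1}/M}\,\|h\|\Big).\tag{3.8}$$

Consider $P$ with $\eta_P=1$. The other case follows by changing signs. Number a run $I$ that meets $P$ starting from its jump, so that $\varepsilon^-=-1$. Its pixels in $P$ are among the first $L$. By flatness it has at least $cM$ further pixels. One of them, $v_j$, satisfies $|h_j|\le C\|h_I\|/\sqrt M$. By (2.3) with $i=1$,
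$$2\sum_{i<j}(h_{i+1}-h_i)_+=\sum_{i<j}|h_{i+1}-h_i|-h_1+h_j\le T_I(h)+2|h_j|.$$
Also $-h_{i_0}\le|h_j|+\sum_{i<j}(h_{i+1}-h_i)_+$ for $i_0<j$. Thus each inequality (3.3) along $I$ is violated by at most $T_I(h)_++C\|h_I\|/\sqrt M$.

For given $L$, only finitely many systems (3.3) occur up to translation. Hoffman's bound (A.2) therefore holds for all of them with one constant $C_L$. Each run is used for at most two sets $P$, and by (2.6) only $O(N^{d-1})$ runs end at a jump. Summation and Cauchy–Schwarz give (3.8).

Since $\|h'\|\le\|h\|$ and $\|h_{\mathcal P}-h'\|\le\|h\|$, we have for every $\beta>0$
$$\langle g_{\mathcal P},h\rangle\le\|\operatorname{proj}_{\mathcal C}g\|\,\|h\|+\beta\|h_{\mathcal P}-h'\|_1+\|(|g_{\mathcal P}|-\beta)_+\|\,\|h\|.$$
Take $\beta=M^{1/4}$ and use $|\mathcal P|\le C_LN^{d-1}$. By (3.8) and Lem. 2.1,
$$F(\mathcal P)\le\delta(\mathcal C)^{1/2}+C_LM^{1/4}\Sigma+C_LM^{-1/4}N^{(d-1)/2}.\tag{3.9}$$

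*Step 4: the other pixels near the edges.* Fix $R\ge4$ and a power of two $k\ge2$, both small compared with $M$. For $e\in\mathcal E$, let $U_e$ consist of those $v$ for which the pixels $v+ie$, $|i|\le2k$, all lie in $\mathcal N_R$ and carry the same value. Lemma 2.3 with $k'=1$ and Lem. 2.1 give
$$F(U_e)\le C\lambda_k\big(\sqrt k\,\Sigma+\sqrt{RN^{d-1}/k}\big).\tag{3.10}$$

Let $U_0$ be the part of $\mathcal N_R$ outside $\mathcal P$ and all $U_e$. Put $\omega(\nu)=\min_{e\in\mathcal E}|\langle e,\nu\rangle|$. Consider a flat pixel $v\in\mathcal N_R$ with pattern $H(\nu,t)\cap\Lambda_M$. Then $t\le\sqrt d\,R$.

- If $\omega(\nu)=0$, then $v$ lies in some $U_e$.
- If $\omega(\nu)>0$, every point of the smallest cap containing $v$ is reached from $v$ in at most $t/\omega(\nu)$ stencil steps. So if $\omega(\nu)\ge CR/q$ and $v$ is central, then $v\in\mathcal P$.

Choose the tiling so that at most a fraction $2dq/L$ of $\mathcal N_R$ is not central. Apply Lem. 3.2 to the indicator of the patterns that do not contain $\Lambda_R$ and have no representation with $\omega(\nu)=0$ or $\omega(\nu)\ge CR/q$. This gives
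$$\limsup_{N\to\infty} N^{1-d}|U_0|\le CR\,\operatorname{area}\{y\in\Gamma:0<\omega(\nu(y))<CR/q\}+CRq/L.\tag{3.11}$$

*Step 5: conclusion.* By (2.1),
$$F(V)\le F(\mathcal P)+\sum_eF(U_e)+|U_0|^{1/2}+F(V\setminus\mathcal N_R).$$
Insert (3.7), (3.9)–(3.11) and Cor. 2.4, and divide by $N^{(d-1)/2}$. As $N\to\infty$, all terms containing $\Sigma$ vanish by (C3). Then let $M\to\infty$, next $L\to\infty$, next $q,k\to\infty$, and finally $R\to\infty$. We obtain $\limsup N^{1-d}F(V)^2\le\int_\Gamma\psi\,dS$. Together with (2.2) and Step 2, this proves the theorem. $\square$

### 3.4. Case Studies

**Corollary 3.4.** (Cases $f_4$, $f_5$, $f_6$) *Let $m_*=N^{d-1}\int_\Gamma\psi\,dS$ be positive and fix $\epsilon\in(0,1)$. For each of the three objectives and all large $N$, the probability that $\bar x$ is the unique solution of (1.1) is at least $1-e^{-cN^{d-1}}$ if $m\ge(1+\epsilon)m_*$. It is at most $e^{-cN^{d-1}}$ if $m\le(1-\epsilon)m_*$.*

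*Proof.* Combine Thm. 3.3 with (A.1). $\square$

**Proposition 3.5.** (Straight edges)

(i) *We have $\min_{e\in\mathcal E}|\langle e,\nu\rangle|\le\psi(\nu)\le C_d$. The density vanishes exactly when $\nu$ is orthogonal to a stencil vector.*

(ii) *For the standard stencil in the plane, as $\theta\downarrow0$,*
$$\psi(\sin\theta,\cos\theta)=\theta\log(1/\theta)+O\big(\theta\log\log(1/\theta)\big).$$

*Proof.* Let $X$ be the indicator of a half-space with normal $\nu$ whose boundary passes through the center of the cube.

(i) For $t\le\omega(\nu)$ the set $\{0\}$ is a cap, so $Z\ge(g_0)_+$ and $\psi\ge\omega(\nu)$. If $\omega(\nu)=0$, there is no nonempty cap and $\psi=0$. For the upper bound, apply Thm. 3.3 to $X$, and use (2.1), (2.2) and Cor. 2.4 with $R=4$. The constant $C_0$ and a lower bound for the area of $\Gamma$ depend only on $d$.

(ii) Put $a=\sin\theta$ and let $|\Gamma|$ be the length of the edge. It is crossed by $a|\Gamma|N+O(1)$ rows. On either side, the $p=\lfloor\cot\theta\rfloor$ pixels of a row nearest to the edge form a totally ordered cap. By (A.2), its cone has statistical dimension $\frac12\sum_{i\le p}1/i$. After discarding $O(1)$ rows near the image border, the product of these cones, with signs, lies in $\mathcal D$ as in (3.5). Theorem 3.3 gives $\psi\ge a\log\cot\theta$.

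For the upper bound it suffices, by (3.6), to estimate $\delta(\mathcal C)$. Let $t_0=\log^4(1/a)$. Elements of $\mathcal C$ are monotone and of one sign on each half-row. So the pixels within distance $t_0$ of the edge contribute at most
$$\big((a|\Gamma|N+O(t_0))(\log(t_0/a)+C)\big)^{1/2}$$
to $\delta(\mathcal C)^{1/2}$.

Next take the pixels of $\mathcal P$ at a distance in $(t,2t]$, where $t=2^it_0$. Apply Lem. 2.3 with $e$ horizontal and $e'$ vertical, and with $k,k'$ the largest powers of two not exceeding $t/(8a)$ and $t/8$. Its hypotheses hold for large $M$. By (3.5) only the last term of (2.4) remains, so this layer contributes at most $C(Na\log^3(t/a)/t)^{1/2}$. The sum over all layers is at most $C(Na/\log(1/a))^{1/2}$. Squaring the total gives
$$\psi\le a\big(\log(1/a)+4\log\log(1/a)+C\big).\qquad\square$$

**Remark 3.1.** For the standard stencil, the gradient sparsity of a cartoon is $s=N^{d-1}(\int_\Gamma\|\nu\|_1\,dS+o(1))$. Thus $O(s)$ measurements suffice, with no logarithmic factor. However, $s$ does not determine the rate. For a straight edge in the plane, $\lim\delta(\mathcal D)/s$ is at least $1/2$ at $45^\circ$, and tends to zero as the edge approaches an axis.

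## 4. Phase Transitions for Wide Stencils

Every new stencil direction creates new zeros of $\psi$. We now let the stencil grow with $N$ and determine how much can be gained.

Let $d=2$, and let $\Omega\subset(0,1)^2$ be a compact convex set with $C^2$ boundary of positive curvature. Let $\bar x$ be the indicator of $N\Omega$ on $V$, and let $[l,u]\supset[0,1]$. Constants in this section depend only on $\Omega$, and $N$ is large.

### 4.1. Counting Pixels and Runs

For a pixel $v$, let $t(v)$ be its distance to $N\partial\Omega$. If $t(v)\le cN$, let $\nu(v)$ be the outer normal at the nearest boundary point. In this tube, the signed distance function has gradient $\nu$ and Hessian $O(1/N)$.

**Lemma 4.1.** *Let $N^{-1/4}\le t\le N^{1/2}$.*

(i) *At least $cNt$ pixels of $N\Omega$ satisfy $t(v)\le t$.*

(ii) *At most $C(\alpha Nt+t^2+\sqrt N)$ pixels satisfy $t(v)\le t$ and have $\nu(v)$ in a given arc of length $\alpha$.*

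(iii) *If $e$ is primitive and $|e|\le\sqrt N$, then $\sigma_e\le C|e|$.*

*Proof.* Cover $N\partial\Omega$ by boundedly many graphs over the coordinate axes, with bounded slope and second derivative of order $1/N$. Part (i) follows from (A.4) on an interval of length $cN$. The pixels in (ii) lie within vertical distance $Ct$ of such graphs, over intervals of length at most $C(\alpha N+t)$. So (ii) also follows from (A.4).

For (iii), note that the lattice lines parallel to $e$ are $1/|e|$ apart, so at most $CN|e|$ of them meet $N\Omega$. A line at distance at least $i/|e|$ from both parallel tangents cuts a chord of length at least $c\sqrt{iN/|e|}$. The run on this chord, if nonempty, has at least $c\sqrt{iN}\,|e|^{-3/2}$ pixels. The runs inside $N\Omega$ therefore contribute at most
$$2+C\sum_{1\le i\le CN|e|}|e|^{3/2}(iN)^{-1/2}\le C|e|^2$$
to $\sigma_e^2$. A run outside $N\Omega$ that ends at a jump reaches the image border, so it has at least $cN/|e|$ pixels. These runs also contribute at most $C|e|^2$. $\square$

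### 4.2. The Optimal Rate

Let $\mathcal E_r$ contain one of each pair $\pm e$ of primitive vectors with $|e|\le r$, with weights $w_e=1/|e|$. Then (1.2) is a sum of absolute difference quotients, and (1.1) is a linear program of size $O(r^2N^2)$.

**Theorem 4.2 (Optimal Stencil).**

(i) *For the stencil $\mathcal E_r$ with $1\le r\le N^{1/7}$,*
$$cN/r\le\delta(\mathcal D)\le\inf_\tau J(\tau)\le CN/r.$$

(ii) *For every stencil and all weights, even if chosen depending on $N$ and $\Omega$,*
$$\delta(\mathcal D)\ge cN^{6/7}.$$

*Hence the smallest undersampling threshold among all regularizers (1.2) is of order $N^{6/7}$, with or without box constraints.*

*Proof of the upper bound.* By Lem. 4.1(iii), $\Sigma\le Cr^2$. If $r<4$, the claim follows from (2.1) and Cor. 2.4 with $R=4$. So let $r\ge4$.

Corollary 2.4 with $R=r^3/2$ and $w_0=1$ gives
$$F(\{t(v)>r^3\})\le Cr^2\log^{5/2}N+C\sqrt{N/r}\le C\sqrt{N/r}.$$
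By Lem. 4.1(ii), at most $CN/r$ pixels have $t(v)\le128/r$. The remaining pixels are covered by the layers
$$U^{(j)}=\{v:t<t(v)\le2t\},\qquad t=j/r,$$
where $j$ is a power of two with $128\le j\le r^4$. Fix $j$ and put $\rho=rj^{-1/4}\in[1,r]$. Then
$$t\rho=j^{3/4}\ge32,\qquad t\rho^2=r\sqrt j,\qquad t\rho^4=r^3.\tag{4.1}$$

The primitive vectors of length at most $\rho$ divide the plane into sectors of angle at most $\pi/2$. Let $e,e'$ bound a sector $S$, with $|e|\le|e'|$. The triangle $0,e,e'$ contains no further lattice point, so $|\det(e,e')|=1$. The vector $e+e'$ is primitive and lies inside $S$, so it is longer than $\rho$, and $|e'|\ge\rho/2$. The angle $\alpha$ of $S$ satisfies $\sin\alpha=1/(|e||e'|)$. Hence
$$\rho^{-2}\le\alpha\le C/(|e|\rho).$$

Partition $U^{(j)}$ into sets $U_S$ according to the sector that contains the tangent $\nu(v)^\perp$. For $v\in U_S$,
$$|\langle e,\nu(v)\rangle|\le2/\rho,\qquad|\langle e',\nu(v)\rangle|\le1/|e|.$$
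Let $k$ and $k'$ be the largest powers of two not exceeding $t\rho/16$ and $\max(1,t|e|/16)$. Then $k\ge2$ and $1\le k/k'\le2\rho/|e|$.

Every $z\in\Pi^*$ satisfies $|\langle z,\nu(v)\rangle|\le3t/8$ and $|z|\le t\rho^2$. From $v$ to $v+z$, the signed distance therefore changes by at most
$$3t/8+Ct^2\rho^4/N=3t/8+Ctr^3/N\le t/2.$$
So $v+\Pi^*$ lies in $V$ and on one side of the curve, and Lem. 2.3 applies to $U_S$.

From $v$ to $v+z$ the normal turns by at most $Ct\rho^2/N<\rho^{-2}$, which is less than the angle of any sector. Thus a pixel lies in at most three of the sets $U_S+\Pi^*$. Since $\alpha Nt\ge N/r^3\ge\sqrt N$ and $t\le r^3\le\alpha N$, Lem. 4.1(ii) also gives
$$|U_S+\Pi^*|\le CNt/(|e|\rho).$$

Now add the inequalities (2.4) over all sectors. Each stencil vector $a$ occurs, up to sign, in at most four sectors. Its coefficient is each time at most $\lambda_k\sqrt{2\rho/|a|}\le2\lambda_k\rho w_a$. The sum $Y$ of the remainder vectors satisfies
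$$\mathbb E\|Y\|^2\le C\lambda_k^2\sum_S\frac{|U_S+\Pi^*|}{kk'}\le\frac{C\lambda_k^2N}{\rho^2}\sum_{0<|e|\le\rho}\frac1{|e|\max(1,t|e|)}\le C\lambda_k^2\,\frac{N\log(t\rho)}{t\rho^2}.$$
Lemma 2.1 with $\tau=8\lambda_k\rho$, together with (4.1), yields
$$F(U^{(j)})\le C\,j^{-1/4}\log^2j\;\big(r^3+\sqrt{N/r}\big).$$
This is summable over the powers of two $j$, and $r^3\le\sqrt{N/r}$ because $r^7\le N$. Hence $F(V)^2\le CN/r$, and (2.2) applies.

*Proof of the lower bounds.* Let $1\le r\le N^{1/7}$ and $t=\epsilon/r$, with a small constant $\epsilon$. Let $B_0$ be the set of pixels of $N\Omega$ with $t(v)\le t$. By Lem. 4.1, $cNt\le|B_0|\le CNt$.

We say that a lattice vector $e$ *pins* $v\in B_0$ if more of the two points $v\pm e$ lie in $N\Omega$ than in $V\setminus N\Omega$. For any stencil,
$$\mathrm{TV}'_w(\bar x;-\mathbf 1_{\{v\}})\le2\sum_{e\in\mathcal E\text{ pins }v}w_e.\tag{4.2}$$
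Let $b_e$ be the number of pixels pinned by $e$.

Fix $c_0>0$ such that $\Omega$ contains an axis-parallel square of side $4c_0$ and has distance at least $4c_0$ from the border of the unit square. If $|e|\le c_0N$ and $e$ pins $v$, then both points $v\pm e$ lie in $N\Omega$. Convexity forces $|\langle e,\nu(v)\rangle|\le t$. By Lem. 4.1(ii),
$$b_e\le C\big(Nt^2/|e|+\sqrt N\big).\tag{4.3}$$
The sum of these bounds over $|e|\le r$ is at most $C\epsilon Nt+Cr^2\sqrt N$, and $r^2\sqrt N=o(N/r)$. Fix $\epsilon$ small enough. Then the set $B$ of pixels of $B_0$ pinned by no vector of length at most $r$ satisfies $|B|\ge cN/r$.

For the stencil $\mathcal E_r$, (4.2) shows that $\mathcal D$ contains the negative orthant of $\mathbb R^B$. Hence $\delta(\mathcal D)\ge|B|/2$, which completes (i).

For (ii), take $r=N^{1/7}$ and an arbitrary stencil. Let $s_e$ be the number of $e$-jumps. We claim that
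$$b_e\le Cr^{-4}s_e\qquad\text{whenever }|e|>r.\tag{4.4}$$

Suppose first that $|e|\le c_0N$. Then (4.3) gives $b_e\le CN/r^3$. Say $|e_1|\ge|e_2|$. The pixels in $|e_1|$ consecutive columns of the inscribed square lie on distinct $e$-lines, and each of these lines contains a jump. So $s_e\ge cN|e|\ge cNr$, and (4.4) holds.

Now suppose that $|e|>c_0N$ and $b_e>0$. The convex set $N\Omega+e$ meets $N\Omega$, and it contains a point at distance $|e|$ from $N\Omega$. So it contains a point at distance $c_0N$ from $N\Omega$, and a disc of radius $cN$ within $c_0N/2$ of that point. Each pixel $z$ of this disc gives a jump $(z-e,z)$. Thus $s_e\ge cN^2$, while $b_e\le CN/r$. This proves (4.4).

By (4.2), (4.4) and sublinearity, every $y\in[0,1]^B$ satisfies
$$\mathrm{TV}_w'(\bar x;-y)\le C_1r^{-4}\sum_ew_es_e=C_1r^{-4}\,\mathrm{TV}_w(\bar x).$$
On the other hand, $\mathrm{TV}'_w(\bar x;-\bar x)=-\mathrm{TV}_w(\bar x)$. Hence $h=-y-C_1r^{-4}\bar x$, which is feasible for the box, lies in $\mathcal D$. Because $N/r^4=\sqrt{N/r}$, we have $\|h\|\le C\sqrt{|B|}$.

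Choose $y_v=1$ if $g_v<0$ and $y_v=0$ otherwise. Then $\mathbb E\langle g,h\rangle=|B|/\sqrt{2\pi}$, and
$$\delta(\mathcal D)^{1/2}\ge\mathbb E\|\operatorname{proj}_{\mathcal D}g\|\ge\frac{\mathbb E\langle g,h\rangle}{C\sqrt{|B|}}\ge cN^{3/7}.\qquad\square$$

**Remark 4.1.** The exponent balances two effects. A stencil of radius $r$ leaves about $N/r$ edge pixels free. Its roughly $r^2$ directions also make a loss of contrast a steeper descent direction, which produces the term $r^6$ in the squared upper bound. The two terms agree at $r=N^{1/7}$.

## 5. Conclusions

For cartoon images, the Gaussian undersampling rate of TV minimization is an integral over the edges. It is generated by the monotone rearrangements of the digitized edges. These respect every box containing the gray values, which explains why box constraints do not change the leading term. Wider stencils suppress most of them, and for an oval they lower the rate from order $N$ to the optimal order $N^{6/7}$.

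We have no closed form for the integral (3.1). When $\int_\Gamma\psi\,dS=0$, Thm. 3.3 gives only $o(N^{d-1})$. The optimal exponent for $d\ge3$ remains open, and tomographic measurement matrices are not covered by our proofs.

## Appendix

**(A.1) Phase transition** [ALMT14, Thm. 7.1]. Let $\delta=\delta(\mathcal D)$, $\lambda>0$ and $p=4\exp\big(-\lambda^2/(8(\delta+\lambda))\big)$. The image $\bar x$ is the unique solution of (1.1) with probability at least $1-p$ if $m\ge\delta+\lambda$, and with probability at most $p$ if $m\le\delta-\lambda$.

**(A.2) Polyhedral and isotonic cones.** On a finite partially ordered set, the projection of $g$ onto the nondecreasing functions has at $z$ the value $\max_K\min_{K'}g(K\setminus K')/|K\setminus K'|$. Here $K\ni z$ and $K'\not\ni z$ range over upper sets [RWD88, Sect. 1.4]. The projection onto the nonnegative nondecreasing functions is its positive part. For a chain of $p$ elements, the latter cone has statistical dimension $\frac12\sum_{i\le p}1/i$ [ALMT14]. The distance to a cone defined by finitely many linear inequalities is at most a constant times the sum of their violations [Hof52].

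**(A.3) Minkowski content** [Fed69, 3.2.39]. If a compact set $E\subset\mathbb R^d$ lies in a Lipschitz image of $[0,1]^{d-1}$, then its $\epsilon$-neighborhood has volume $2\epsilon(\operatorname{area}(E)+o(1))$ as $\epsilon\to0$.

**(A.4) Lattice points near a curve.** Let $\phi\in C^2(I)$ satisfy $c/N\le|\phi''|\le C/N$ on an interval $I$, and let $t_1<t_2$. The number of $(i,j)\in\mathbb Z^2$ with $i\in I$ and $t_1<j-\phi(i)\le t_2$ is
$$(t_2-t_1)\,\#(I\cap\mathbb Z)+O\big(|I|N^{-1/3}+N^{1/2}\big).$$
This estimate of van der Corput follows from the second derivative test [GK91, Thm. 2.2] and the Erdős–Turán inequality with $N^{1/3}$ frequencies.

**(A.5) Bounded subanalytic sets** [BM88, DM96]. These sets are stable under Boolean operations within a bounded box, closure and projection, and they admit finite analytic stratifications. The number of components of their intersections with lines is uniformly bounded. A compact one of dimension $p$ is covered by finitely many Lipschitz images of $[0,1]^p$. A bounded subanalytic function is continuous off a set of lower dimension than its domain. A positive one on $(0,1]$ is at least $c\epsilon^\kappa$ for small $\epsilon$ and some $\kappa$ (Łojasiewicz).

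## References

[ALMT14] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference 3 (2014).

[BK03] Y. Boykov, V. Kolmogorov, *Computing geodesics and minimal surfaces via graph cuts*, ICCV 2003.

[BM88] E. Bierstone, P. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS 67 (1988).

[CG21] S. Chatterjee, S. Goswami, *New risk bounds for 2D total variation denoising*, arXiv:1902.01215.

[CX15] J.-F. Cai, W. Xu, *Guarantees of total variation minimization for signal recovery*, Inf. Inference 4 (2015).

[DJM13] D. Donoho, I. Johnstone, A. Montanari, *Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising*, arXiv:1111.1041.

[DM96] L. van den Dries, C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996).

[Fed69] H. Federer, *Geometric Measure Theory*, Springer, 1969.

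[GK91] S. W. Graham, G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge Univ. Press, 1991.

[GLCS20] A. Guntuboyina, D. Lieu, S. Chatterjee, B. Sen, *Adaptive risk bounds in univariate total variation denoising and trend filtering*, Ann. Statist. 48 (2020).

[GMS20] M. Genzel, M. März, R. Seidel, *Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery*, arXiv:2001.09952.

[Hof52] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards 49 (1952).

[HR16] J.-C. Hütter, P. Rigollet, *Optimal rates for total variation denoising*, COLT 2016.

[Hux96] M. N. Huxley, *Area, Lattice Points, and Exponential Sums*, Oxford Univ. Press, 1996.

[HWCS19] Q. Han, T. Wang, S. Chatterjee, R. J. Samworth, *Isotonic regression in general dimensions*, Ann. Statist. 47 (2019).

[JS15] J. S. Jørgensen, E. Y. Sidky, *How little data is enough? Phase-diagram analysis of sparsity-regularized X-ray CT*, arXiv:1412.6833.

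[KP18] J. Kuske, S. Petra, *Performance bounds for co-/sparse box constrained signal recovery*, arXiv:1812.10471.

[NW13] D. Needell, R. Ward, *Near-optimal compressed sensing guarantees for total variation minimization*, arXiv:1210.3098.

[RWD88] T. Robertson, F. T. Wright, R. L. Dykstra, *Order Restricted Statistical Inference*, Wiley, 1988.

[Zha26] T. Zhang, *Elementwise error, risk, and level-set geometry for two-d imensional total variation denoising*, arXiv:2611.40270.

[ZXCL15] B. Zhang, W. Xu, J.-F. Cai, L. Lai, *Precise phase transition of total variation minimization*, arXiv:1509.04376.
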